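# Minimax Convergence Rates of Posterior Distributions in Markov Decision Processes with Vanishing Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the posterior distribution of the dynamics of a Markov decision process when only a fraction $\alpha$ of the $t$ observed transitions is exploratory. For a model with metric entropy of order $u^{-\beta}$, the theorem of Li and Laber (2019) gives the rate $\alpha^{-1/2}t^{-1/(2+\beta)}$. We obtain the minimax rate $(\alpha t)^{-1/(2+\beta)}$, with no logarithmic factor, for every model with this entropy in a uniform metric. The posterior is the ordinary one, and a single prior serves all policies, exploration schedules and horizons. The prior is obtained from any given prior by moving an arbitrarily small mass outside the model. This step is necessary: priors supported on the model cannot in general improve on the rate of Li and Laber. As a consequence, $\epsilon$-greedy Thompson sampling learns infinite-dimensional dynamics whenever its exploration probabilities are not summable.

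## 1 Introduction

In a Markov decision process (MDP), the agent's policy decides which parts of the dynamics are observed. A good policy spends most of its time on a few actions and explores the others rarely. The sample size $t$ is then much larger than the effective sample size $n\approx\alpha t$ available for learning the dynamics as a whole. A natural question is whether a posterior distribution can be as accurate as if it had seen $n$ well-spread transitions, whatever the other transitions are.

Ghosal, Ghosh and van der Vaart (2000) and Ghosal and van der Vaart (2007) derive posterior rates from tests and prior mass, the latter also for Markov chains. Li and Laber (2019, Theorem 2.2) extend this theory to MDPs under lower and upper bounds on the state-action densities. To obtain a rate $\epsilon$, they need the entropy at radius $\sqrt\alpha\,\epsilon$ to be at most of order $\alpha t\epsilon^2$. For entropy of order $u^{-\beta}$, this gives

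$$\epsilon\asymp\alpha^{-1/2}t^{-1/(2+\beta)}=n^{-1/(2+\beta)}\,(t/n)^{\beta/(4+2\beta)}.\tag{1}$$

Even consistency then requires $n\gg t^{\beta/(2+\beta)}$.

Sart (2014), Banerjee, Rao and Honnappa (2025) and Bhattacharyya, Chakrabarty and Banerjee (2026) give non-Bayesian estimators of transition densities with guarantees in the Hellinger loss along the trajectory. Converting that loss directly to the exploration measure costs the same factor $\alpha^{-1/2}$. For regression with independent data under covariate shift, the rate $n^{-1/(2+\beta)}$ is attained by kernel ridge regression on balls of reproducing kernel Hilbert spaces (Ma, Pathak and Wainwright, 2023). It also follows by applying the disagreement-based estimator of Amortila, Cao and Krishnamurthy (2024) to a net. These methods tune a penalty to the shift or drop observations from each comparison, whereas a posterior with a fixed prior does neither.

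In this paper, we remove the second factor in (1) for the ordinary posterior on general models. We need no upper bound on the state-action densities, and we need the lower bound only at the true parameter. Our entropy condition is stated in a stronger metric than that of Li and Laber, but the two entropies have the same order for the usual smoothness classes.

Section 2 states the main theorem. Section 3 shows that the rate is optimal and that the prior must be allowed to leave the model. Section 4 treats Thompson sampling and Markov games, and Section 5 discusses limitations. All proofs are in the Appendix.

## 2 Posterior Convergence Rates in Markov Decision Processes

Let $\mathcal S$ and $\mathcal A$ be measurable state and action spaces. Write $\mathcal X=\mathcal S\times\mathcal A$ and $X_i=(S_i,A_i)$. The history is $H_t=(X_0,\dots,X_{t-1},S_t)$, and a policy $\pi$ draws $A_t$ from a distribution depending on $H_t$. Given $(H_t,A_t)$, the next state has density $p_\theta(\cdot|X_t)$ with respect to a $\sigma$-finite measure $\lambda$, where $\theta\in\Theta$. The true parameter is $\theta_0$. We write $p_0=p_{\theta_0}$, and $\mathbb P,\mathbb E$ refer to $(\theta_0,\pi)$.

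The initial distribution is arbitrary and does not depend on $\theta$. Posterior distributions are formed with the likelihood $L_t(q)=\prod_{i<t}q(S_{i+1}|X_i)$. For a probability measure $\mu$ on $\mathcal X$, the loss is

$$d_\mu^2(q,q')=\int h^2\big(q(\cdot|x),q'(\cdot|x)\big)\,\mu(dx),\qquad h^2(p,p')=\int(\sqrt p-\sqrt{p'})^2\,d\lambda .$$

**Definition 2.1.** The process has *effective sample size $n$ for $\mu$ at time $t$* if, for every measurable $v:\mathcal X\to[0,1]$,

$$\mathbb E\exp\Big\{-\sum_{i<t}v(X_i)\Big\}\le\exp\Big\{-n\int v\,d\mu\Big\}.\tag{2}$$

This is our only requirement on the policy. It follows from the lower bound in Assumption 2.1 of Li and Laber, imposed at $\theta_0$ alone.

**Lemma 2.1.** *Suppose that, for an integer $k\ge1$ and numbers $\alpha_i\ge0$,*

$$\frac1k\sum_{j=1}^k\mathbb P(X_{i+j}\in\cdot\mid H_i,A_i)\ge\alpha_i\,\mu(\cdot)\qquad\text{for all }i\ge0.\tag{3}$$

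*Then (2) holds with $n=\frac12\sum_{i=0}^{\lfloor(t-1)/k\rfloor-1}\alpha_{ik}$.*

We consider two kinds of models. In each, $\theta$ is represented by a function $f_\theta$, and $\rho(\theta,\theta')=\|f_\theta-f_{\theta'}\|$.

**(a) General densities.** For each $x$, the densities $p_\theta(\cdot|x)$ are positive on the same set, to which all functions of the next state $y$ are restricted. We put $f_\theta(x,y)=\log p_\theta(y|x)$ and $\|f\|=\sup_x\operatorname{osc}f(x,\cdot)$, where $\operatorname{osc}=\sup-\inf$. In this case we set $d=1$ in the constants below.

**(b) Gaussian dynamics.** Here $\mathcal S=\mathbb R^d$, $p_\theta(\cdot|x)=N(f_\theta(x),I_d)$ and $\|f\|=\sup_x\max_{i\le d}|f_i(x)|$.

We give $\Theta$ the Borel $\sigma$-field of $\rho$. Let $N(u,\Theta,\rho)$ be its covering number by closed balls of radius $u$ with centers in $\Theta$.

**Assumption 2.1.** The model is of type (a) or (b) and has $\rho$-diameter at most $D$. There are a constant $B$ and a non-increasing function $\mathcal E$ such that, for $0<u\le1$,

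$$\max\{\log N(u,\Theta,\rho),\ \log(e/u)\}\le\mathcal E(u),\qquad \mathcal E(u/2)\le B\,\mathcal E(u).$$

We set $\mathcal E(u)=\mathcal E(1)$ for $u>1$.

For example, if the $f_\theta$ lie in a Hölder ball on a cube, we may take $\mathcal E(u)=C_0u^{-\beta}$, where $\beta$ is the dimension divided by the smoothness. The assumption itself involves no smoothness, convexity or linear structure.

**Theorem 2.1.** *Suppose Assumption 2.1 holds. Let $P$ be any prior on $\Theta$ and let $\zeta\in(0,1)$. There are a space $\mathcal W\supset\Theta$, transition densities $(q_w)_{w\in\mathcal W}$ with $q_\theta=p_\theta$ on $\Theta$, and a prior $\widetilde P\ge(1-\zeta)P$ on $\mathcal W$ with the following property. For every $\theta_0\in\Theta$, every policy, every $(t,n,\mu)$ satisfying (2) and every $\epsilon>0$,*

$$\mathbb E\,\sup_{t'\ge t}\widetilde P\big(w:d_\mu(q_w,p_0)>\epsilon\mid H_{t'}\big)\le\exp\{C\mathcal E(\epsilon)-cn\epsilon^2\}.\tag{4}$$

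*The constants $C,c>0$ depend only on $D,B,d$ and $\zeta$.*

The entropy in (4) is evaluated at the target radius $\epsilon$, and $t$ does not appear on the right. The supremum over $t'$ shows that accuracy gained by exploration is retained under any later data collection.

**Corollary 2.1.** *Let $\mathcal E(u)=C_0u^{-\beta}$ on $(0,1]$. Suppose that for a fixed $\mu$, (2) holds at each time $t$ with $n_t\uparrow\infty$. There is a constant $M$ such that*

$$\widetilde P\big(d_\mu(q_w,p_0)>Mn_t^{-1/(2+\beta)}\mid H_t\big)\to0\quad\text{almost surely.}$$

*The expectation of the left side is at most $\exp\{-n_t^{\beta/(2+\beta)}\}$ whenever $n_t\ge1$.*

The usual proof compares the marginal likelihood with $L_t(p_0)$, at a cost that grows with $t$. We instead compare each $w$ with a *repaired* parameter, which is at least as close to $p_0$ in Kullback–Leibler divergence at every state-action pair. No policy can then favor $w$ over its repair on average. The difficulty is to build a prior that is closed under repairs while keeping the likelihood ratios few enough for a union bound. We do this by rounding on nested lattices, so that one fine repair can replace any number of coarse ones.

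Several ingredients have precedents. Bounding a posterior through injective maps to better parameters appears in Hoffmann, Rousseau and Schmidt-Hieber (2015, Theorem 4.1). Ignoring small disagreements is the idea of Amortila, Cao and Krishnamurthy (2024). Priors on nets are used by Ghosal, Ghosh and van der Vaart (2000), and reduction modulo a coarser lattice is familiar from source coding (Zamir, Shamai and Erez, 2002).

## 3 Lower Bounds

The constants in Theorem 2.1 are uniform over models, so we may test its sharpness on models that depend on $t$ and $\alpha$.

**Theorem 3.1.** *Fix $\beta>0$. There are $C_0,c>0$ such that the following holds for all $t\ge128$ and $\alpha\in[1/t,1/2]$. Each statement below is true for some finite model, some $\mu$ and some set $\Pi$ of policies. The model is of type (a) and satisfies Assumption 2.1 with $D=3$ and $\mathcal E(u)=C_0u^{-\beta}$. Condition (3) holds with $k=1$ and $\alpha_i=\alpha/2$ for all $\theta_0\in\Theta$ and $\pi\in\Pi$.*

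*(i) For every estimator $\hat q$ based on $H_t$, possibly randomized, some $\theta_0\in\Theta$ and $\pi\in\Pi$ satisfy*

$$\mathbb P\big(d_\mu(\hat q,p_0)\ge c(\alpha t)^{-1/(2+\beta)}\big)\ge1/7.$$

*(ii) For every prior $P$ on $\Theta$, some $\theta_0\in\Theta$ and $\pi\in\Pi$ satisfy*

$$\mathbb E\,P\big(d_\mu(p_\theta,p_0)\ge c\min\{1,\alpha^{-1/2}t^{-1/(2+\beta)}\}\mid H_t\big)\ge1-\exp\{-ct^{\beta/(2+\beta)}\}.$$

Here Lemma 2.1 gives $n=\alpha(t-1)/4$. A posterior draw is a randomized estimator, so (i) shows that the rate in Corollary 2.1 is optimal. By (ii), the rate (1) is the best general guarantee, uniform over policies, for a prior on $\Theta$. This remains so if the prior depends on $t$, $\alpha$ and $\mu$. On the same model and under the same policies, $\widetilde P$ attains $(\alpha t)^{-1/(2+\beta)}$.

## 4 $\epsilon$-greedy Thompson Sampling and Markov Games

Let $\mathcal A$ be finite, let the reward function satisfy $|r|\le1$, and let $\gamma\in(0,1)$. Write $V_q(\pi')$ for the expectation of $\sum_i\gamma^ir(X_i)$ under the dynamics $q$ and the policy $\pi'$. We assume that optimal policies $\pi_q^*$ exist and are chosen measurably.

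At time $t$, the algorithm of Li and Laber takes a uniform action with probability $\delta_t$. Otherwise it acts optimally for a posterior draw. We run it with the prior $\widetilde P$.

**Corollary 4.1.** *Suppose Assumption 2.1 holds with $\mathcal E(u)=C_0u^{-\beta}$. Suppose that $\lambda$ is a probability measure, $0<c_1\le p_0\le c_2$, and $S_0$ has density at most $c_2$. Let $\sum_t\delta_t=\infty$, and put $\mu=\lambda\otimes\mathrm{Unif}(\mathcal A)$ and $\epsilon_t=(\sum_{i<t}\delta_i)^{-1/(2+\beta)}$. For some constant $M$, almost surely, the following hold with posterior probability tending to one:*

$$d_\mu(q_w,p_0)\le M\epsilon_t,\qquad \sup_{\pi'}|V_{q_w}(\pi')-V_{p_0}(\pi')|\le M\epsilon_t,\qquad V_{p_0}(\pi_{p_0}^*)-V_{p_0}(\pi_{q_w}^*)\le M\epsilon_t.$$

For $\delta_t=(t+1)^{-\kappa}$ with $0\le\kappa<1$, the rate is $t^{-(1-\kappa)/(2+\beta)}$. In comparison, (1) gives $t^{\kappa/2-1/(2+\beta)}$, which is polynomially slower for every $\kappa>0$ and does not tend to zero when $\kappa\ge2/(2+\beta)$. For $\kappa=1$ we still obtain the rate $(\log t)^{-1/(2+\beta)}$.

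Theorem 2.1 also applies to Markov games, with $A_t$ the joint action. Since $\widetilde P$ does not depend on the policy, a player can use it without knowing the strategies of the others.

## 5 Discussion

We have shown that the convergence rate of a posterior in an MDP can be governed by the effective sample size alone, and that this generally requires prior mass outside a correctly specified model.

Theorem 2.1 does not contain every case of Li and Laber's theorem. It uses global entropy in a uniform metric, whereas they use local entropy in an integrated Hellinger distance. In finite-dimensional models, (4) therefore gives $\sqrt{\log n/n}$. Our prior is explicit, but it is built from nets and we make no claim of computational efficiency. It would be of interest to know which Gaussian process or series priors satisfy (4) without modification.

## Appendix A. Proofs for Section 2

**Proof of Lemma 2.1.** Let $Y_i=k^{-1}\sum_{j=1}^kv(X_{ik+j})\in[0,1]$. Since $e^{-u}\le1-u/2$ on $[0,1]$, (3) gives

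$$\mathbb E(e^{-Y_i}\mid H_{ik},A_{ik})\le\exp\Big\{-\frac{\alpha_{ik}}2\int v\,d\mu\Big\}.$$

We have $\sum_{i<t}v(X_i)\ge\sum_{i<\lfloor(t-1)/k\rfloor}Y_i$, and successive conditioning proves (2). ∎

For the proof of Theorem 2.1, fix

$$\eta=\frac{e^{-(D+1)}}{48\sqrt d},\quad \omega=2+\frac1\eta,\quad T=4\omega+2,\quad K=\Big\lceil\frac{11T}{\eta}\Big\rceil,\quad \Delta_j=\frac{\eta\,K^{-j}}{(T+2)^2}\quad(j\ge0).$$

### A.1 Rounding

**Lemma A.1.** *(a) For every probability measure $Q$ and bounded measurable function $F$, there is an integer-valued function $\Phi=\mathrm{rd}_Q(F)$ such that $R=F-\Phi$ satisfies $\operatorname{osc}R\le T$ and*

$$\operatorname{Cov}_Q(\Phi-\Psi,R)\ge-\eta\operatorname{Var}_Q(\Phi-\Psi)$$

*for every bounded measurable $\Psi$ with values in $K\mathbb Z$.*

*(b) For every real $F$, there is an integer $\Phi=\mathrm{rd}(F)$ such that $R=F-\Phi$ satisfies $|R|\le1$ and $(\Phi-\Psi)R\ge-\eta(\Phi-\Psi)^2$ for every $\Psi\in K\mathbb Z$.*

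**Proof.** (a) Write $\chi=\Phi-\Psi$, and let $Qf$ denote the mean of $f$ under $Q$.

*Case 1: some $s\in\{0,\dots,K-1\}$ satisfies $Q(\operatorname{dist}(F,s+K\mathbb Z)\le\omega)\ge3/4$.* Take the least such $s$. Write $F=s+Kk+F'$, with $k$ integer-valued and $F'\in[-K/2,K/2)$. Set

$$\phi=\operatorname{sign}(F')\,\lfloor(|F'|-2\omega)_+\rfloor,\qquad \Phi=s+Kk+\phi .$$

Then $|R|\le2\omega+1$, so $\operatorname{osc}R\le T$. With probability at least $3/4$ we have $\phi=0$ and $|R|\le\omega$, so $|QR|\le2\omega$. Where $\phi\ne0$, we have $R\operatorname{sign}\phi\ge2\omega$. Hence $\operatorname{Cov}_Q(\phi,R)=Q[\phi(R-QR)]\ge0$.

Put $k'=k-\Psi/K$, so that $\chi=s+Kk'+\phi$, and let $m=\min_{i\in\mathbb Z}Q|k'-i|$. Then $|\operatorname{Cov}_Q(Kk',R)|\le KTm$. Let $Y,Y'$ be independent with law $Q$. Since $|\phi|\le K/2$, on the event $\phi(Y')=0$ we have

$$|\chi(Y)-\chi(Y')|\ge\tfrac K2\,|k'(Y)-k'(Y')|.$$

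As $k'$ is integer-valued, this gives $2\operatorname{Var}_Q\chi\ge\frac34\cdot\frac{K^2}4m$. Therefore

$$\operatorname{Cov}_Q(\chi,R)\ge-KTm\ge-\frac{32T}{3K}\operatorname{Var}_Q\chi\ge-\eta\operatorname{Var}_Q\chi .$$

*Case 2: there is no such $s$.* Set $\Phi=\lfloor F\rfloor$, so that $R\in[0,1)$. With $s=\lfloor Q\chi\rfloor$, we have $|F-\Psi-s|>\omega$ with probability greater than $1/4$. On this event $|\chi-Q\chi|>\omega-2=1/\eta$. Thus the standard deviation of $\chi$ is at least $1/(2\eta)$, while that of $R$ is at most $1/2$. The Cauchy–Schwarz inequality gives $|\operatorname{Cov}_Q(\chi,R)|\le\eta\operatorname{Var}_Q\chi$.

(b) Write $F=Kk+F'$ with $k\in\mathbb Z$ and $F'\in[-K/2,K/2)$. Let $\phi$ be $F'$ rounded toward zero, and put $\Phi=Kk+\phi$. If $\Psi=Kk$, then $(\Phi-\Psi)R=\phi R\ge0$. Otherwise $|\Phi-\Psi|\ge K/2\ge1/\eta$, and the claim follows from $|R|\le1$. ∎

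These explicit rules preserve joint measurability when $F$ and $Q$ depend measurably on $x$.

### A.2 The prior

Put $E_j=\mathcal E(\Delta_{j+1})$. By Assumption 2.1, $E_j\ge j+2$ and $E_{j+1}\le B_1E_j$, where $B_1=B^{\lceil\log_2K\rceil}$. Let $\mathcal N_j\subset\Theta$ be an ordered $\Delta_{j+1}$-net with at most $e^{E_j}$ points. Let $[\theta]_j$ be the first point of $\mathcal N_j$ nearest to $\theta$.

An element of $\mathcal W$ is a sequence $w=(\theta,w_0,w_1,\dots)$. Here $\theta\in\Theta$, each $w_j$ is a finite word with letters in $\mathcal N_j$, and only finitely many words are non-empty. We call $j$ the level of $w_j$ and write $\ell_j$ for its length. We identify $\theta$ with the element whose words are all empty.

**Algorithm 1 (the density $q_w$).**

1. Set $g=f_\theta$ and $\bar z=\theta$.
2. For each non-empty word $w_j$, in decreasing order of $j$:
   - Set $\hat g=f_{[\bar z]_j}$.
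   - For each letter $z$ of $w_j$ in turn, add the increment $\Delta_j\,\mathrm{rd}\big((f_z-\hat g)/\Delta_j\big)$ to both $g$ and $\hat g$, and set $\bar z=z$.
3. In case (a), return $q_w(y|x)\propto e^{g(x,y)}$. In case (b), return $q_w(\cdot|x)=N(g(x),I_d)$.

The rounding is done separately for each $x$. In case (a) it uses $Q=p_z(\cdot|x)$, and in case (b) it acts on each coordinate. Note that the increments are computed from $\hat g$ and the letters, never from $g$.

The algorithm maintains

$$\|g-\hat g\|\le\eta\Delta_j\ \text{ while reading }w_j,\qquad \|g-f_z\|\le(T+1)\Delta_j\ \text{ after each letter }z\text{ of }w_j.\tag{5}$$

Indeed, by induction $\|g-f_{\bar z}\|\le(T+1)\Delta_{j+1}$ when $w_j$ begins. At that moment $\|g-\hat g\|\le(T+2)\Delta_{j+1}\le\eta\Delta_j$, and $g-\hat g$ does not change within the word. After a letter $z$ we have $f_z-\hat g=\Delta_jR$ with $\|R\|\le T$, which gives the second bound.

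Let $Z(u)$ be the sum of $\exp\{-u\sum_j\ell_jE_j\}$ over all sequences of words as above. For $u\ge2$,

$$Z(u)^{-1}=\prod_{j\ge0}\big(1-|\mathcal N_j|e^{-uE_j}\big)\ge1-\sum_{j\ge0}e^{-(u-1)(j+2)}.$$

Thus $Z(2)\le2$, and $Z(u)\to1$ as $u\to\infty$. Put $b=\lceil2B_1\rceil$. Choose $\Gamma$, depending only on $D,B,d,\zeta$, so that $Z(\Gamma)^{-1}\ge1-\zeta$ and $\Lambda:=\Gamma\eta/4\ge b+7$. Define

$$\widetilde P(d\theta,w_0,w_1,\dots)=Z(\Gamma)^{-1}\exp\Big\{-\Gamma\sum_j\ell_jE_j\Big\}\,P(d\theta).\tag{6}$$

Then $\widetilde P\ge(1-\zeta)P$.

### A.3 Repairs

The *repair* $\tau_jw$ is obtained from $w$ by emptying $w_0,\dots,w_{j-1}$ and appending the letter $z=[\theta_0]_j$ to $w_j$.

Let $g,g'$ be the final functions of Algorithm 1 for $w$ and $\tau_jw$, and let $q,q'$ be the corresponding densities. Put $\varphi=g'-g$ in case (a), and $\varphi(x,y)=\langle g'(x)-g(x),y\rangle$ in case (b). Let $\bar\varphi(x,\cdot)$ be $\varphi(x,\cdot)$ minus its mean under $p_0(\cdot|x)$, and let $v(x)$ be its variance under $p_0(\cdot|x)$.

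**Lemma A.2.** *Let $C_1=\sqrt d\,(T+2)$. For every $w$, $j$ and $x$,*

$$\log(q'/q)\ge\bar\varphi+2\eta v,\tag{7}$$

$$\eta^2v\le1,\qquad \int e^{-\eta\bar\varphi}p_0\,d\lambda\le e^{\eta^2v},\tag{8}$$

$$h(q,p_0)\le\sqrt{v/\eta}+C_1\Delta_j.\tag{9}$$

**Proof.** Write $\Delta=\Delta_j$. The two runs of Algorithm 1 agree until all letters of $w$ of level at least $j$ have been read. The run for $w$ then adds increments of levels below $j$. Their total is $\Delta\Psi$, where $\Psi$ takes values in $K\mathbb Z$. The run for $\tau_jw$ adds a single increment $\Delta\Phi$, with rounding remainder $R$. By (5) and $\rho(z,\theta_0)\le\eta\Delta$,

$$g'-g=\Delta(\Phi-\Psi),\qquad f_{\theta_0}-g'=\Delta R+\xi,\qquad \|\xi\|\le2\eta\Delta.\tag{10}$$

Also, (5) gives $\|g'-g\|\le D+2(T+1)\Delta_0\le D+1$. Fix $x$.

*Case (a).* Let $Q=p_z(\cdot|x)$. The log-ratio of two probability densities is bounded in absolute value by its oscillation. Hence

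$$|\log(p_0/Q)|\le\eta\Delta,\qquad|\log(q'/Q)|\le(T+1)\Delta,\qquad|\log(q'/p_0)|\le(T+2)\Delta.\tag{11}$$

In particular, all three ratios lie in $[1/2,2]$. Since $q'\propto qe^{\varphi}$,

$$\log(q'/q)=\bar\varphi+\operatorname{Cov}_Q(\varphi,U)+\mathrm{KL}(q';q),\qquad U=(p_0-q')/Q,\tag{12}$$

where $\mathrm{KL}(q';q)=\int q'\log(q'/q)\,d\lambda$.

We first bound the covariance. We have $0\le e^u-1-u\le u^2$ for $|u|\le1$, and $(T+1)^2\Delta^2\le\eta\Delta$. So (11) gives $|U-\log(p_0/q')|\le\eta\Delta$. By (10), $U=\Delta R+U_1$ with $\operatorname{osc}U_1\le4\eta\Delta$. Lemma A.1 gives $\operatorname{Cov}_Q(\varphi,\Delta R)\ge-\eta\operatorname{Var}_Q\varphi$. Because $\varphi$ takes values in $\Delta\mathbb Z$, independent $Y,Y'$ with law $Q$ satisfy

$$|\operatorname{Cov}_Q(\varphi,U_1)|\le2\eta\Delta\,\mathbb E|\varphi(Y)-\varphi(Y')|\le2\eta\,\mathbb E(\varphi(Y)-\varphi(Y'))^2=4\eta\operatorname{Var}_Q\varphi .$$

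Thus $\operatorname{Cov}_Q(\varphi,U)\ge-5\eta\operatorname{Var}_Q\varphi\ge-10\eta v$.

Next let $q_u\propto q'e^{-u\varphi}$ for $u\in[0,1]$. Taylor's formula for the logarithm of the normalizing constant gives

$$\mathrm{KL}(q';q)=\int_0^1(1-u)\operatorname{Var}_{q_u}\varphi\,du .$$

Since $\frac12e^{-(D+1)}\le q_u/p_0\le2e^{D+1}$, we obtain $12\eta v\le\mathrm{KL}(q';q)\le v/\eta$. With (12), this proves (7).

The bounds (8) follow from $|\eta\bar\varphi|\le\eta(D+1)\le1$ and $e^u\le1+u+u^2$ for $|u|\le1$. Finally, $h^2(q,q')\le\mathrm{KL}(q';q)\le v/\eta$, and (11) gives $h(q',p_0)\le(T+2)\Delta$. This proves (9).

*Case (b).* Let $\chi=g'(x)-g(x)\in\Delta\mathbb Z^d$, so that $v=|\chi|^2\le d(D+1)^2$. By (10), Lemma A.1(b) and $\Delta|\chi_i|\le\chi_i^2$,

$$\log(q'/q)=\bar\varphi+\langle\chi,\Delta R+\xi\rangle+v/2\ge\bar\varphi+(1/2-3\eta)v .$$

This proves (7). The Gaussian moment generating function gives (8). The Hellinger distance between two of these Gaussian laws is at most the Euclidean distance between their means, which gives (9). ∎

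### A.4 Proof of Theorem 2.1

*Step 1: a partition of $\mathcal W$.* Let $j_0$ be the least $j\ge0$ with $2C_1\Delta_j\le\epsilon$. For $w\in\mathcal W$, let $j$ be the least level at or above $j_0$ with $\ell_j<b$. It exists because only finitely many words are non-empty.

Let $z^*$ be the value of $\bar z$ after all words of level greater than $j$ have been read. Let $k$ be the largest level at most $j$ with a non-empty word, and put $k=j$ if there is none. Partition $\mathcal W$ into countably many measurable classes according to

$$\big(j,\ w_0,\dots,w_j,\ [z^*]_j,\ [z^*]_k\big).$$

These data determine every increment of level at most $j$, for both $w$ and $\tau_jw$. Indeed, the first non-empty word of level at most $j$ initializes $\hat g$ from $[z^*]_k$ in the run for $w$, and from $[z^*]_j$ in the run for $\tau_jw$. Each later word initializes $\hat g$ from a recorded letter. Hence $\varphi$ and $v$ are the same for all $w$ in a class.

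*Step 2: the posterior mass of a class.* Fix a class $G$ and put $\Sigma=\sum_{i<j}\ell_iE_i$. By (8),

$$M_{t'}=\exp\Big\{-\sum_{i<t'}\big[\eta\bar\varphi(X_i,S_{i+1})+\eta^2v(X_i)\big]\Big\}$$

is a non-negative supermartingale with $M_0=1$. Its supremum $M^*$ satisfies $\mathbb P(M^*>u)\le1/u$ by the maximal inequality, so $\mathbb E\sqrt{M^*}\le2$. By (7), for all $w\in G$ and $t'\ge t$,

$$\Big(\frac{L_{t'}(q_w)}{L_{t'}(q_{\tau_jw})}\Big)^{\eta}\le M^*\exp\Big\{-\eta^2\sum_{i<t}v(X_i)\Big\}.$$

The map $\tau_j$ is injective on $G$, leaves $\theta$ unchanged, and multiplies the weight in (6) by $e^{\Gamma(\Sigma-E_j)}$. Consequently,

$$\int_GL_{t'}(q_{\tau_jw})\,\widetilde P(dw)\le e^{\Gamma(E_j-\Sigma)}\int_{\mathcal W}L_{t'}(q_w)\,\widetilde P(dw).$$

A probability is at most its power $\eta/4$. The last two displays therefore give

$$\sup_{t'\ge t}\widetilde P(G\mid H_{t'})\le e^{\Lambda(E_j-\Sigma)}(M^*)^{1/4}\exp\Big\{-\frac{\eta^2}4\sum_{i<t}v(X_i)\Big\}.$$

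By the Cauchy–Schwarz inequality and (2), applied to $\eta^2v/2$,

$$\mathbb E\sup_{t'\ge t}\widetilde P(G\mid H_{t'})\le\sqrt2\,e^{\Lambda(E_j-\Sigma)}\exp\Big\{-\frac{\eta^2n}4\int v\,d\mu\Big\}.\tag{13}$$

Suppose $G$ contains some $w$ with $d_\mu(q_w,p_0)>\epsilon$. Then (9), Minkowski's inequality and $j\ge j_0$ give $\int v\,d\mu\ge\eta\epsilon^2/4$. For such a class, the last factor in (13) is at most $\exp\{-\eta^3n\epsilon^2/16\}$.

*Step 3: summation.* For a given $j$, there are at most $e^{bE_j}$ words $w_j$ of length less than $b$, and at most $e^{2E_j}$ choices of the two projections. Summing over the classes with this $j$,

$$\sum_Ge^{\Lambda(E_j-\Sigma)}\le e^{(b+2+\Lambda)E_j}\sum_{w_0,\dots,w_{j-1}}e^{-\Lambda\Sigma},\tag{14}$$

where the sum on the right is over the words that occur in these classes.

For $j=j_0$, that sum is at most $Z(2)\le2$. For $j>j_0$, the minimality of $j$ forces $\ell_{j-1}\ge b$, so $\Sigma\ge bE_{j-1}\ge2E_j$. The sum is then at most $2e^{-2(\Lambda-2)E_j}$, and (14) is at most

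$$2e^{(b+6-\Lambda)E_j}\le2e^{-(j+2)}.$$

These terms add up to less than one. Hence the left side of (4) is at most

$$3\sqrt2\,\exp\{(b+2+\Lambda)E_{j_0}-\eta^3n\epsilon^2/16\}.$$

By the choice of $j_0$, we have $\Delta_{j_0+1}\ge\min\{\Delta_1,\epsilon/(2C_1K^2)\}$. The doubling condition then bounds $E_{j_0}$ by a constant multiple of $\mathcal E(\epsilon)$. Since $\mathcal E\ge1$, this proves (4). ∎

**Proof of Corollary 2.1.** Choose $M_0\ge1$ with $cM_0^2\ge CC_0+1$. For $n\ge1$ and $\epsilon=M_0n^{-1/(2+\beta)}$, the right side of (4) is at most $\exp\{-n^{\beta/(2+\beta)}\}$. This proves the bound in expectation.

Now apply (4) with $n=2^k$ at the first time $t_k$ at which $n_t\ge2^k$. The bounds are summable in $k$, so the corresponding suprema tend to zero almost surely. Since $n_t<2^{k+1}$ for $t_k\le t<t_{k+1}$, the claim follows with $M=2M_0$. ∎

## Appendix B. Proof of Theorem 3.1

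In both models $\mathcal S=\{0,1\}$. After action $a$, the next state is $1$ with probability $\frac12+\psi_\theta(a)$, where $|\psi_\theta|\le1/4$. Thus $\rho(\theta,\theta')\le6\max|\psi_\theta-\psi_{\theta'}|\le3$.

Each policy draws its actions independently, using a fixed distribution $\mu_0$ with probability $\alpha$. With $\mu=\mathrm{Unif}(\mathcal S)\otimes\mu_0$, condition (3) holds with $k=1$ and $\alpha_i=\alpha/2$.

For an integer $m\ge1$ chosen below, each model has at most $2^{m+1}$ elements and is covered by two balls of radius $\frac32m^{-1/\beta}$. This gives the entropy bound, with $C_0$ depending only on $\beta$.

We use two elementary facts. The Hellinger distance $h$ dominates total variation. For $|u|\le1/4$, the $\chi^2$-divergence between the Bernoulli laws with means $\frac12\pm u$ is at most $22u^2$.

**(i)** We use Assouad's argument. Let $m=\lceil(\alpha t)^{\beta/(2+\beta)}\rceil$ and $\delta=m^{-1/\beta}/8$. Take $\mathcal A=\{*,1,\dots,m\}$ and $\Theta=\{\pm1\}^m$, with $\psi_\theta(i)=\delta\theta_i$ and $\psi_\theta(*)=0$. Let $\mu_0$ be uniform on $\{1,\dots,m\}$. The policy plays $*$ when it does not draw from $\mu_0$.

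If two parameters differ in one coordinate, the Kullback–Leibler divergence between the laws of $H_t$ is at most $22\alpha t\delta^2/m<1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. For uniform $\theta_0$, any guess of a coordinate is therefore wrong with probability at least $1/4$.

Guess coordinate $i$ by the candidate closer to $\hat q$ at action $i$, in squared Hellinger distance averaged over the current state. The two candidates are at least $2\delta$ apart, so each wrong guess contributes at least $\delta^2/m$ to $d_\mu^2(\hat q,p_0)$. The fraction of wrong guesses has mean at least $1/4$, so it is at least $1/8$ with probability at least $1/7$. On that event $d_\mu(\hat q,p_0)\ge\delta/\sqrt8$, which proves (i).

**(ii)** Let

$$m=\lfloor(t/128)^{\beta/(2+\beta)}\rfloor,\qquad \delta=m^{-1/\beta}/4,\qquad \epsilon=\min\big\{1/4,\sqrt{m/(120\alpha t)}\big\}.$$

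The parameters are $\theta=(\iota,\xi)\in\{\pm1\}\times\{\pm1\}^m$. The actions are $*$ and the triples $(\iota',i,\sigma)\in\{\pm1\}\times\{1,\dots,m\}\times\{\pm1\}$. Set

$$\psi_\theta(*)=\iota\epsilon,\qquad \psi_\theta(\iota',i,\sigma)=\delta\,\mathbf 1\{\iota'=\iota,\ \sigma\ne\xi_i\}.$$

Let $\mu_0$ be the point mass at $*$. The set $\Pi$ consists of the policies $\pi_{\iota,\xi}$ that play $*$ with probability $\alpha$, and otherwise play $(\iota,i,\xi_i)$ with $i$ uniform.

Given $P$, choose $\iota$ so that $\Theta_\iota=\{\iota\}\times\{\pm1\}^m$ has prior mass at most $1/2$. Draw $\xi$ uniformly, and take $\theta_0=(\iota,\xi)$ and $\pi=\pi_{\iota,\xi}$. In each round, record the next state and either the symbol $*$ or the index $i$. These records are i.i.d., and their law does not depend on $\xi$.

Let $W_i$ be the likelihood ratio of mean $\frac12+\delta$ against mean $\frac12$ over the rounds with index $i$. Let $W_*$ be the likelihood ratio of $-\iota$ against $\iota$ over the rounds with action $*$. Relative to $\theta_0$, the parameter $(\iota,\xi')$ has likelihood $\prod_{i:\xi_i'\ne\xi_i}W_i$, and every parameter in $\Theta_{-\iota}$ has likelihood $W_*$.

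For each $\xi'$, the average of this product over $\xi$ is $W=\prod_i\frac{1+W_i}2$. Given the records, the average over $\xi$ of $P(\Theta_\iota\mid H_t)$ is therefore at most $\min\{1,W/W_*\}\le(W/W_*)^{1/4}$.

The Hellinger affinity of the Bernoulli laws with means $\frac12$ and $\frac12+\delta$ is at most $1-\delta^2/2$. Hence, for $I\subset\{1,\dots,m\}$,

$$\mathbb E\prod_{i\in I}\sqrt{W_i}\le\Big(1-\frac{(1-\alpha)|I|\delta^2}{2m}\Big)^t\le e^{-2|I|}.$$

Using $\sqrt{1+W_i}\le1+\sqrt{W_i}$ and expanding the product, we get

$$\mathbb E\sqrt W\le2^{-m/2}(1+e^{-2})^m\le e^{-m/5}.$$

Also $\mathbb EW_*^{-1}\le(1+22\alpha\epsilon^2)^t$. By Hölder's inequality,

$$\mathbb E(W/W_*)^{1/4}\le(\mathbb E\sqrt W)^{1/2}(\mathbb EW_*^{-1})^{1/4}\le e^{-m/10+6\alpha t\epsilon^2}\le e^{-m/20}.$$

So $\mathbb E\,P(\Theta_{-\iota}\mid H_t)\ge1-e^{-m/20}$ for some $\xi$. Every element of $\Theta_{-\iota}$ is at $d_\mu$-distance at least $2\epsilon$ from $p_0$, and $m\asymp t^{\beta/(2+\beta)}$. This proves (ii). ∎

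## Appendix C. Proof of Corollary 4.1

Condition (3) holds with $k=1$ and $\alpha_i=c_1\delta_{i+1}$. Lemma 2.1 and Corollary 2.1 give the first bound.

Under $p_0$ and any policy $\pi'$, the law of each $X_j$ is at most $c_2|\mathcal A|\mu$. Replace the transitions $p_0$ by $q$ one at a time, starting from the last. The total variation distance between the two laws of $X_i$ is then at most

$$\sum_{j<i}\mathbb E_{p_0,\pi'}\,h\big(q(\cdot|X_j),p_0(\cdot|X_j)\big)\le i\,c_2|\mathcal A|\,d_\mu(q,p_0).$$

It follows that

$$\sup_{\pi'}|V_q(\pi')-V_{p_0}(\pi')|\le\frac{2c_2|\mathcal A|\gamma}{(1-\gamma)^2}\,d_\mu(q,p_0).$$

The suboptimality of $\pi_q^*$ under $p_0$ is at most twice this supremum. Enlarging $M$ completes the proof. ∎
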